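# A Short Proof of Cover's Asymptotic Formula for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Cover (1991). That theorem compares the wealth $\hat S_n$ of the universal portfolio on $m$ stocks with the wealth $S_n^*$ of the best constant rebalanced portfolio $\mathbf b_n^*$ in hindsight.

The proof rests on one identity. If $\mathbf b$ and $\mathbf b_n^*$ have positive components, then $\mathbf b$ earns exactly $S_n^*e^{-Q/(2\xi)}$. Here $Q$ is the squared distance from $\mathbf b$ to $\mathbf b_n^*$ measured by $nJ_n$, where $J_n$ is the sensitivity matrix, and $\xi$ lies between the smallest and the largest of the ratios $b_j/b^*_{nj}$. Dominated convergence then gives

$$\hat S_n\sim S_n^*\,(m-1)!\,(2\pi/n)^{(m-1)/2}\big/\,|J_n|^{1/2}$$

along any subsequence on which $\mathbf b_n^*$ stays away from the boundary of the simplex and the least eigenvalue of $nJ_n$ tends to infinity. Cover's hypotheses imply both conditions, and no bound on the price relatives is needed. The identity also gives an explicit two-sided error bound at every $n$ for which $\mathbf b_n^*$ is interior and $J_n$ is nonsingular.

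## 1 Introduction.

A market of $m\ge2$ stocks is described by nonzero vectors $\mathbf x_1,\mathbf x_2,\ldots$ with nonnegative components, $x_{ij}$ being the price relative of stock $j$ on day $i$. No probability model is involved. Let

$$B=\{\mathbf b\in\mathbf R^m: b_j\ge0,\ \textstyle\sum_j b_j=1\}$$

be the simplex of portfolios, and let $B^\circ$ consist of those with all components positive. Rebalancing daily to $\mathbf b$ turns one unit of wealth into

$$S_n(\mathbf b)=\prod_{i=1}^n\mathbf b^t\mathbf x_i,\qquad S_0(\mathbf b)=1. \tag{1}$$

Let $\mathbf b_n^*$ maximize $S_n$ over $B$, and put $S_n^*=S_n(\mathbf b_n^*)$. Cover's universal portfolio and its wealth are

$$\hat{\mathbf b}_k=\frac{\int_B\mathbf b\,S_{k-1}(\mathbf b)\,d\mathbf b}{\int_B S_{k-1}(\mathbf b)\,d\mathbf b},\qquad \hat S_n=\prod_{k=1}^n\hat{\mathbf b}_k^t\mathbf x_k. \tag{2}$$

The main theorem of Cover (1991) identifies the ratio $\hat S_n/S_n^*$, constant included. (It is Theorem 6.1 in the journal and Theorem 4 in the version dated October 23, 1996, whose equation numbers we use.) Suppose that the market is bounded and that $\frac1n\ln S_n$, its maximizer and its curvature converge suitably along a subsequence, with an interior limiting maximizer. Then

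$$\frac{\hat S_n}{S_n^*}\sim\Big(\frac{2\pi}{n}\Big)^{(m-1)/2}\frac{(m-1)!}{|J^*|^{1/2}}, \tag{3}$$

where $J^*$ is the limiting sensitivity matrix and $|\cdot|$ is the determinant. The full statement appears below as Theorem 2.

Cover outlines a proof in which the lower bound comes from a third order expansion and normal tail estimates, and the upper bound from Laplace's method applied to the limiting function. The upper bound needs repair, as Example 1 will show. The shortest complete route that we know in the literature goes through a Laplace theorem for sequences of functions, such as Theorem 4 of Miller (2021). One bounds a cubic remainder near the maximum, uniformly in $n$, establishes a uniform gap away from the maximum, and then invokes that theorem, whose proof must combine the two estimates.

We shall need neither estimate, nor any general theorem on Laplace integrals. A single identity, valid on all of $B^\circ$, gives the upper and lower bounds together, and the only limit theorem used is dominated convergence. The whole proof of (3) consists of Lemmas 1 and 2 and Theorems 1 and 2.

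Several earlier ideas are close to this one. The first order statement $\frac1n\ln(S_n^*/\hat S_n)\to0$ has short proofs by Cover and Ordentlich (1996) and Blum and Kalai (1999), but these do not give (3). The latter proof uses the fact that a componentwise inequality between portfolios passes to their returns, and so does ours. Luo, Wei and Zheng (2018) use the same fact to compare Hessians of the log wealth at nearby portfolios, and Jézéquel, Ostrovskii and Gaillard (2022) obtain local quadratic bounds from self-concordance. In the continuous time model of Jamshidian (1992), wealth is exactly a Gaussian function of the portfolio. Closest in form is Chiu (2024, Theorem 5.26), who allows jumps and expresses the wealth ratio as a Gaussian integral with a scale factor confined to a fixed interval. Rescaling followed by dominated convergence is a classical way to treat the Laplace integral of a fixed function; see Bach (2021) and Tibshirani et al. (2024). The scalar inequality for $y-1-\ln y$ in Lemma 2 is also standard.

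Our contribution is the global form of Lemma 2, in which the scale factor depends on the portfolio and is controlled independently of the market, and the observation that this settles (3) at once. Section 6 draws from the same lemma a bound for finite $n$.

## 2 Elementary Properties.

We take $d\mathbf b=db_1\cdots db_{m-1}$, so that $B$ has volume $1/(m-1)!$. The first lemma is Cover's, and we include its proof.

**Lemma 1** (*Universal wealth is an average*)**:**

$$\hat S_n=(m-1)!\int_B S_n(\mathbf b)\,d\mathbf b. \tag{4}$$

**Proof:** By (2), $\hat{\mathbf b}_k^t\mathbf x_k=\int_BS_k\big/\int_BS_{k-1}$. Multiply over $k=1,\ldots,n$. □

For completeness we recall the first order result, with the bound of Cover and Ordentlich and the argument of Blum and Kalai. It is not used later.

**Proposition 1** (*The exponents agree*)**:** For every market and every $n\ge1$,

$$\binom{n+m-1}{m-1}^{-1}\le\frac{\hat S_n}{S_n^*}\le1 .$$

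**Proof:** For $0\le s\le 1$, the set $s\mathbf b_n^*+(1-s)B$ fills a fraction $(1-s)^{m-1}$ of $B$, and on it $S_n\ge s^nS_n^*$. Hence the average of $S_n/S_n^*$ is at least $\int_0^1(1-s)^{m-1}ns^{n-1}ds$, which is the left side. It is at most 1 because $S_n\le S_n^*$. □

## 3 The Reason the Proof Works.

If $\mathbf b$ holds between $r$ and $R$ times as much of each stock as $\mathbf b_n^*$ does, then on every day it returns between $r$ and $R$ times as much, whatever the market does. This confines the logarithm of each daily ratio between two parabolas, and so confines $S_n(\mathbf b)/S_n^*$ between two Gaussian expressions.

Near $\mathbf b_n^*$, both $r$ and $R$ are close to 1 and the two expressions merge. Far from $\mathbf b_n^*$, the ratio $R$ still cannot exceed $1/\min_jb_{nj}^*$, since no portfolio puts more than all its wealth in one stock. Thus one inequality supplies both the limit and the dominating function.

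## 4 Preliminaries.

**Definition:** The *sensitivity matrix* $J_n$ at time $n$ has entries

$$(J_n)_{jl}=\frac1n\sum_{i=1}^n\frac{(x_{ij}-x_{im})(x_{il}-x_{im})}{(\mathbf b_n^{*t}\mathbf x_i)^2},\qquad1\le j,l\le m-1. \tag{5}$$

For a portfolio $\mathbf b$, let $\mathbf h$ consist of the first $m-1$ components of $\mathbf b-\mathbf b_n^*$, and let $y_i=\mathbf b^t\mathbf x_i/\mathbf b_n^{*t}\mathbf x_i$. Since $(\mathbf b-\mathbf b_n^*)^t\mathbf x_i=\sum_{j<m}h_j(x_{ij}-x_{im})$, we have

$$Q_n(\mathbf b):=n\,\mathbf h^tJ_n\mathbf h=\sum_{i=1}^n(y_i-1)^2. \tag{6}$$

**Lemma 2** (*Wealth is Gaussian up to a ratio of holdings*)**:** If $\mathbf b$ and $\mathbf b_n^*$ lie in $B^\circ$, then

$$S_n(\mathbf b)=S_n^*\,e^{-Q_n(\mathbf b)/(2\xi)}\quad\text{for some }\xi\text{ with}\quad\min_j\frac{b_j}{b_{nj}^*}\le\xi\le\max_j\frac{b_j}{b_{nj}^*}. \tag{7}$$

**Proof:** Call the minimum $r$ and the maximum $R$, so that $r\mathbf b_n^*\le\mathbf b\le R\,\mathbf b_n^*$ componentwise. Inner products with $\mathbf x_i$ and with $(1,\ldots,1)$ show that $y_i$ and $1$ lie in $[r,R]$.

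The derivative of $\ln S_n$ at $\mathbf b_n^*$ in the direction $\mathbf b-\mathbf b_n^*$ is $\sum_i(y_i-1)$, and it vanishes because the maximum is interior. Therefore

$$\ln\frac{S_n^*}{S_n(\mathbf b)}=\sum_{i=1}^n(y_i-1-\ln y_i)=\sum_{i=1}^n\int_1^{y_i}\frac{s-1}{s}\,ds. \tag{8}$$

Each denominator $s$ lies in $[r,R]$, so the $i$th integral lies between $(y_i-1)^2/(2R)$ and $(y_i-1)^2/(2r)$. By (6), the sum lies between $Q_n(\mathbf b)/(2R)$ and $Q_n(\mathbf b)/(2r)$. □

## 5 Main Theorem.

We first prove the formula under the two conditions that the argument uses, and then check that Cover's hypotheses imply them. All limits in this section are taken along the given subsequence.

**Theorem 1** *Suppose that, along a subsequence of times, every component of $\mathbf b_n^*$ is at least some fixed $\beta>0$, and the least eigenvalue of $nJ_n$ tends to infinity. Then*

$$\frac{\hat S_n}{S_n^*}\sim\Big(\frac{2\pi}{n}\Big)^{(m-1)/2}\frac{(m-1)!}{|J_n|^{1/2}}. \tag{9}$$

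**Proof:** For $\mathbf u\in\mathbf R^{m-1}$, let $\mathbf b_n(\mathbf u)$ be the vector with component sum 1 for which $\mathbf h=(nJ_n)^{-1/2}\mathbf u$. Put $f_n(\mathbf u)=S_n(\mathbf b_n(\mathbf u))/S_n^*$ if $\mathbf b_n(\mathbf u)\in B^\circ$, and $f_n(\mathbf u)=0$ otherwise. Changing variables in (4) gives

$$\frac{\hat S_n}{S_n^*}=\frac{(m-1)!}{|nJ_n|^{1/2}}\int_{\mathbf R^{m-1}}f_n(\mathbf u)\,d\mathbf u. \tag{10}$$

By Lemma 2,

$$f_n(\mathbf u)=e^{-\|\mathbf u\|^2/(2\xi)}\qquad\text{whenever }\mathbf b_n(\mathbf u)\in B^\circ. \tag{11}$$

Since $\xi\le1/\beta$, we have $f_n(\mathbf u)\le e^{-\beta\|\mathbf u\|^2/2}$ everywhere. For fixed $\mathbf u$ we have $\mathbf b_n(\mathbf u)-\mathbf b_n^*\to0$, so every ratio in (7) tends to 1. Thus $\mathbf b_n(\mathbf u)\in B^\circ$ eventually, and $f_n(\mathbf u)\to e^{-\|\mathbf u\|^2/2}$. By dominated convergence, the integral in (10) tends to $(2\pi)^{(m-1)/2}$. □

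Write $W_n=\frac1n\ln S_n$.

**Theorem 2** (Cover) *Let all price relatives lie in an interval $[a,c]$ with $0<a\le c<\infty$. Assume that, along a subsequence of times, $W_n\nearrow W$ on $B$, $J_n\to J^*$ and $\mathbf b_n^*\to\mathbf b^*$. Assume also that $W$ is strictly concave, has bounded third partial derivatives, and is maximized at $\mathbf b^*\in B^\circ$. Then $J^*$ is positive definite, and (3) holds along the subsequence.*

**Proof:** The components of $\mathbf b_n^*$ are eventually at least $\beta=\frac12\min_jb_j^*$. Fix $\mathbf b\in B^\circ$ with $\mathbf b\ne\mathbf b^*$. In Lemma 2 we have $\xi\ge\min_jb_j$, so

$$W_n(\mathbf b^*)-W_n(\mathbf b)\le W_n(\mathbf b_n^*)-W_n(\mathbf b)\le\frac{Q_n(\mathbf b)}{2n\min_jb_j}.$$

Let $\mathbf g$ consist of the first $m-1$ components of $\mathbf b-\mathbf b^*$. Passing to the limit and using strict concavity, we get

$$0<W(\mathbf b^*)-W(\mathbf b)\le\frac{\mathbf g^tJ^*\mathbf g}{2\min_jb_j}.$$

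Every small nonzero $\mathbf g$ arises in this way, so $J^*$ is positive definite. Hence the least eigenvalue of $nJ_n$ tends to infinity. Now apply Theorem 1 and $|J_n|\to|J^*|$. □

**Remarks:** The bounds $a$ and $c$, the monotonicity of the convergence, and the third derivatives of $W$ played no part. The function $W$ served only to show that $J^*$ is nonsingular. In Theorem 1, neither $W_n$ nor $\mathbf b_n^*$ nor $J_n$ has to converge, and individual price relatives may be zero.

## 6 Bounds for Finite $n$.

Lemma 2 also tells us how accurate (9) is. Suppose $\mathbf b_n^*\in B^\circ$ and $J_n$ is nonsingular. Let $\mathbf v_1,\ldots,\mathbf v_{m-1}$ be the standard basis of $\mathbf R^{m-1}$, and let $\mathbf v_m=-(1,\ldots,1)^t$. Define

$$\delta_n=\max_{1\le j\le m}\frac{\sqrt{\mathbf v_j^t(nJ_n)^{-1}\mathbf v_j}}{b_{nj}^*}. \tag{12}$$

This is the largest relative standard deviation of a holding under the approximating Gaussian. Let $\rho_n$ be the left side of (9) divided by the right side.

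**Theorem 3** *For any market, and any $n$ at which $\mathbf b_n^*\in B^\circ$ and $J_n$ is nonsingular,*

$$\big|\rho_n^{1/(m-1)}-1\big|\le\sqrt{2m}\;\delta_n. \tag{13}$$

**Proof:** Write $k=m-1$ and $\delta=\delta_n$, and define $f_n$ as before. By (10), $\rho_n=(2\pi)^{-k/2}\int f_n$. The $j$th component of $\mathbf b_n(\mathbf u)-\mathbf b_n^*$ is $\mathbf v_j^t(nJ_n)^{-1/2}\mathbf u$. By the Cauchy–Schwarz inequality, every ratio in (7) is therefore within $\delta\|\mathbf u\|$ of 1.

For $s>0$ let $A_s=\{\mathbf u:f_n(\mathbf u)\ge e^{-s^2/2}\}$. We place this set between two balls.

(i) If $\mathbf u\in A_s$, then (11) gives $\|\mathbf u\|^2\le s^2(1+\delta\|\mathbf u\|)$. Either $\|\mathbf u\|\le s$, or we may divide by $\|\mathbf u\|>s$. In both cases $\|\mathbf u\|\le s(1+\delta s)$.

(ii) If $\delta s<1$ and $\|\mathbf u\|\le s(1-\delta s)$, then every ratio is at least $1-\delta s>0$. Thus $\mathbf b_n(\mathbf u)\in B^\circ$ and $\|\mathbf u\|^2/\xi\le s^2$, so $\mathbf u\in A_s$.

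Integration over level sets gives

$$\int f_n=\int_0^\infty\mathrm{Vol}(A_s)\,s\,e^{-s^2/2}\,ds.$$

The same formula with the ball of radius $s$ in place of $A_s$ gives $(2\pi)^{k/2}$. Dividing, and using (i) and (ii), we obtain

$$E(1-\delta Z)_+^k\le\rho_n\le E(1+\delta Z)^k, \tag{14}$$

where $Z>0$ has density proportional to $s^{k+1}e^{-s^2/2}$. By Minkowski's inequality, $|\rho_n^{1/k}-1|\le\delta\,(EZ^k)^{1/k}$.

Finally, $Z^2$ is chi-square with $k+2$ degrees of freedom. The inequality of arithmetic and geometric means yields

$$(EZ^k)^2\le EZ^{2k}=(k+2)(k+4)\cdots(3k)\le(2k+1)^k\le(2m)^k,$$

and (13) follows. □

**Remarks:** For fixed $m$, (9) thus holds whenever $\delta_n\to0$, even if $\mathbf b_n^*$ drifts toward the boundary. Under the hypotheses of Theorem 2, its relative error is $O(n^{-1/2})$. For two stocks, with $\mathbf b_n^*=(b_n^*,1-b_n^*)$ interior and $J_n>0$, the bound reads

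$$\left|\frac{\hat S_n}{S_n^*}-\sqrt{\frac{2\pi}{nJ_n}}\right|\le\frac{2\sqrt{2\pi}}{\min\{b_n^*,1-b_n^*\}\;nJ_n}. \tag{15}$$

Unlike the lower bound in Cover's analysis of two assets, this is two-sided and does not involve the range of the price relatives.

## 7 Examples.

All three examples have $m=2$ and $\mathbf b=(b,1-b)$. The first explains why we did not pass to the limiting function $W$ inside the integral. The other two show that neither condition of Theorem 1 can simply be dropped.

**Example 1.** Let $\mathbf x_i=e^{-1/\sqrt i}(2,1)$ for odd $i$, and $\mathbf x_i=e^{-1/\sqrt i}(1,2)$ for even $i$. For even $n$ we have $b_n^*=\frac12$, $J_n=\frac49$, and

$$W_n(b)=W(b)-\frac1n\sum_{i=1}^ni^{-1/2},\qquad W(b)=\tfrac12\ln\big((1+b)(2-b)\big).$$

All hypotheses of Theorem 2 hold, so $\hat S_n/S_n^*\sim\sqrt{9\pi/(2n)}$. However,

$$e^{nW(1/2)}/S_n^*=\exp\Big(\sum_{i\le n}i^{-1/2}\Big)\to\infty.$$

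Cover's display (75) bounds $\hat S_n$ by $\int e^{nW}$ and then identifies $e^{nW(b^*)}$ with $S_n^*$. For this market, that bound is too large by an unbounded factor.

**Example 2.** Let $\mathbf x_1=(1,0)$ and $\mathbf x_i=(0,1)$ for $i\ge2$. Then $S_n(b)=b(1-b)^{n-1}$ and $nJ_n=n^3/(n-1)\to\infty$, but $b_n^*=1/n\to0$. Here $\hat S_n=1/(n(n+1))$ and $S_n^*\sim1/(en)$, so $\rho_n\to e/\sqrt{2\pi}\ne1$.

**Example 3.** Let $\mathbf x_1=(2,1)$, $\mathbf x_2=(1,2)$, and $\mathbf x_i=(1,1)$ thereafter. For $n\ge2$ we have $b_n^*=\frac12$, but $nJ_n=\frac89$ does not grow. The right side of (9) is $\sqrt{9\pi/4}>1$, while the left side is at most 1.

## 8 Concluding Remarks.

The argument uses two features of the problem: daily returns are linear in the portfolio, and they are nonnegative. Together these reduce the comparison of $n$-day wealths to a comparison of $m$ holdings, so no estimate has to be made uniform over markets.

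We have treated interior maximizers only, as Cover's main theorem does. When $\mathbf b_n^*$ lies on a face of the simplex, the linear term cancelled in (8) need not vanish. We make no second order claim in that case, although Proposition 1 still applies.

## References

[1] Bach, F. (2021): "Approximating Integrals with Laplace's Method," *Machine Learning Research Blog*.

[2] Blum, A. and A. Kalai (1999): "Universal Portfolios With and Without Transaction Costs," *Machine Learning*, 35, 193-205.

[3] Chiu, H. (2024): "Model-Free Portfolio Allocation in Continuous-Time," arXiv:2411.05470.

[4] Cover, T.M. (1991): "Universal Portfolios," *Mathematical Finance*, 1, 1, 1-29.

[5] Cover, T.M. and E. Ordentlich (1996): "Universal Portfolios with Side Information," *IEEE Trans. on Information Theory*, 42, 2, 348-363.

[6] Jamshidian, F. (1992): "Asymptotically Optimal Portfolios," *Mathematical Finance*, 2, 2, 131-150.

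[7] Jézéquel, R., D.M. Ostrovskii and P. Gaillard (2022): "Efficient and Near-Optimal Online Portfolio Selection," arXiv:2209.13932.

[8] Luo, H., C.-Y. Wei and K. Zheng (2018): "Efficient Online Portfolio with Logarithmic Regret," arXiv:1805.07430.

[9] Miller, J.W. (2021): "Asymptotic Normality, Concentration, and Coverage of Generalized Posteriors," *Journal of Machine Learning Research*, 22; arXiv:1907.09611.

[10] Tibshirani, R.J., S. Wu Fung, H. Heaton and S. Osher (2024): "Laplace Meets Moreau: Smooth Approximation to Infimal Convolutions Using Laplace's Method," arXiv:2406.02003.
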